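# Divisibility and deficiency for multivariate inverse hypergeometric experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate inverse hypergeometric (MIH) experiment is more informative than its infinite-population limit, the negative multinomial (NM) experiment. Is a smaller population likewise more informative than a larger finite one with the same proportions? For a fixed ratio $c$ of the two sizes and small sampling fractions, it is shown that this holds if and only if $c$ is an integer. Otherwise, with $r=\lfloor c\rfloor+1$, the deficiency has order
$$\min\{1,\ d^{r/(r+1)}(n/N)^r,\ n^{r+1}/N^r\},$$
where $d+1$ is the number of categories, $N$ is the size of the population to be imitated, and $n\ge N^\varepsilon$ is the number of failures. Sampling up to a small fixed fraction of the population does not move the threshold at which the deficiency vanishes asymptotically. The case $c=0$ gives the exact order of the Le Cam distance between MIH and NM experiments.

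*Keywords:* Blackwell order, comparison of experiments, deficiency, divided differences, inverse sampling, negative multinomial distribution

*2020 MSC:* Primary 62B15; Secondary 60C05, 62D05, 62E17

## 1. Introduction

Consider $N$ objects divided into $d+1$ categories in proportions $p_1,\dots,p_d$ and $q=p_{d+1}$. Objects of the last category are called failures. In inverse sampling, objects are drawn without replacement until the $n$-th failure. The counts in the first $d$ categories then have the multivariate inverse hypergeometric (MIH) distribution [9, 16]. Drawing with replacement, which corresponds to $N=\infty$, gives the negative multinomial (NM) distribution.

Finite and infinite populations have often been compared. For samples of fixed size, distances between the two laws were bounded in [4, 5, 15], with refinements in [7, 10]. Hoeffding [8] compared sample sums in the convex order. His comparison was extended to Pólya urns in [1, 12], and it is monotone in the replacement number [1]. It is also classical that draws without replacement can be converted into draws with replacement. The former are therefore more informative in the sense of Blackwell [2]; see [17] for the general theory. For inverse sampling, Ouimet [13] bounded the Hellinger distance between the MIH and NM laws, and hence both deficiencies, by a quantity whose main term has order $\sqrt d\,n/(q\sqrt N)$. Normal approximations were studied in [6, 13].

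The comparison of MIH experiments from two *finite* populations does not seem to have been considered. The finite-population correction suggests that information decreases as the population grows. This turns out to be false, and the correct condition is divisibility (Proposition 1). When divisibility fails, the loss is a power of the sampling fraction whose exponent jumps each time the size ratio crosses an integer (Proposition 2). Much larger samples do not remove the obstruction (Proposition 3).

Section 2 fixes the notation, Section 3 contains the statements, and Section 4 contains the proofs.

## 2. Definitions

Let $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Write
$$(y\,|\,c)_k=\prod_{l=0}^{k-1}(y-lc),\qquad (y)_k=(y\,|\,1)_k .$$
With $k_+=n+k_1+\dots+k_d$, the $\mathrm{MIH}(N,n,\boldsymbol p)$ law is given on its support by
$$\mathsf P_{N,n,\boldsymbol p}(\boldsymbol k)=\frac{(k_+-1)!}{(n-1)!\prod_{i=1}^d k_i!}\,\frac{(Nq)_n\prod_{i=1}^d(Np_i)_{k_i}}{(N)_{k_+}}. \tag{1}$$
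Its limit $\mathsf P_{\infty,n,\boldsymbol p}$ is the $\mathrm{NM}(n,\boldsymbol p)$ law.

The population that is sampled has size $M\in\mathbb N\cup\{\infty\}$, and the population to be imitated has size $N$. Put $c=N/M$, and let $u$ be the numerator of $c$ in lowest terms, with $u=1$ if $c=0$. A vector $\boldsymbol p$ is *admissible* if both populations can have these proportions, that is, if
$$x_i:=Np_i\in u\mathbb N_0,\qquad 1\le i\le d+1 .$$
The value $N=\infty$ is used only in Proposition 1(a) and Corollary 1, where admissibility refers to the finite population. For $b\in(0,1)$, let
$$\Theta_b=\{\boldsymbol p\text{ admissible}:\min(p_1,\dots,p_d,q)\ge b\},\qquad \Xi_b=\{\boldsymbol p\text{ admissible}:q\ge b\}.$$
The first constraint is that of [13]. The second allows rare and empty categories, so it places no bound on $d$.

Let $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $\mathcal H^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. For $\Theta\subseteq\Xi_b$, $n'\le bM$ and $n\le bN$, the deficiency is
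$$\delta_\Theta(M,n';N,n)=\inf_T\max_{\boldsymbol p\in\Theta}\|T\mathsf P_{M,n',\boldsymbol p}-\mathsf P_{N,n,\boldsymbol p}\|,$$
where $T$ ranges over Markov kernels. It is zero exactly when the first experiment is at least as informative as the second.

For a rational number $c\in[0,\infty)\setminus\mathbb N$, set
$$r=\lfloor c\rfloor+1,\qquad m=r+1 .$$
The letter $C$ denotes a positive constant that may change from line to line and depends only on the quantities declared fixed.

## 3. Results

The first result determines when no information is lost.

**Proposition 1 (Exact comparison).**

*(a) If $M$ is finite, and $M$ divides $N$ or $N=\infty$, then $\delta_{\Xi_b}(M,n;N,n)=0$.*

*(b) Fix a non-integer rational $c>0$, an integer $d\ge1$, and $b\in(0,1/(d+1))$. There is $\kappa>0$ such that, whenever $N/M=c$ and $1\le n\le n'\le\kappa N$,*
$$\delta_{\Theta_b}(M,n';N,n)>0 .$$

**Remark 1.** A small instance can be checked by hand. Take $d=n=1$, and give the proportions $p_1=0,\frac14,\frac12,\frac34$ the weights $-11,20,-10,4$. The weighted sum of the four laws $\mathsf P_{8,1,p_1}$ is a nonnegative measure, and so is its image under any kernel. The weighted sum of the laws $\mathsf P_{12,1,p_1}$ has mass $-1/165$ at $k=3$. Hence a population of size $8$ cannot imitate one of size $12$, although it can imitate one of size $16$.

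**Remark 2.** If the sample size $n$ is fixed in advance, the kernel constructed in Section 4 is also exact for every $c\ge\max(1,n-1)$. Under inverse sampling, no non-integer ratio is exempt, even for $n=1$.

The main result gives the size of the loss, uniformly in the number of categories.

**Proposition 2 (Order of the deficiency).** *Fix a rational $c\in[0,\infty)\setminus\mathbb N$ and $b,\varepsilon\in(0,1)$. Define*
$$R=\min\Big\{1,\ d^{\,r/(r+1)}\Big(\frac nN\Big)^{r},\ \frac{n^{r+1}}{N^r}\Big\},\qquad 
\sigma=\begin{cases}1,&c<1,\\ \min(1,n/N^\varepsilon),&c>1.\end{cases}$$
*There are $\kappa,C>0$ such that, whenever $N/M=c$, $d\ge1$ and $1\le n\le\kappa N$,*
$$\kappa\,\sigma R\le\delta_{\Xi_b}(M,n;N,n)\le CR .$$

The order is thus exactly $R$, except when $c>1$ and $n<N^\varepsilon$, where it is determined only up to a factor $N^\varepsilon$. For bounded $d$ and $n\ge N^\varepsilon$, the loss has order $(n/N)^2$ at $c=3/2$, is zero at $c=2$, and has order $(n/N)^3$ at $c=5/2$.

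Taking $c=0$ gives a two-sided answer to the question of [13].

**Corollary 1.** *Fix $b\in(0,1)$. There are $\kappa,C>0$ such that, for all $d\ge1$ and $n\le\kappa N$, one has $\delta_{\Xi_b}(N,n;\infty,n)=0$ and*
$$\kappa\le\frac{\delta_{\Xi_b}(\infty,n;N,n)}{\min\{1,\ \sqrt d\,n/N,\ n^2/N\}}\le C .$$

The upper bound here improves that of [13] by a factor of order at least $\sqrt N$. It is the inverse-sampling analogue of the bounds of Stam [15] and Freedman [5]. The lower bound shows that no randomization improves its order.

Finally, one may try to compensate for the loss by waiting for more failures.

**Proposition 3 (Oversampling).** *Fix a rational $c\in[0,\infty)\setminus\mathbb N$ and $b\in(0,1)$, and let $V=\min(d,N)\,(n/N)^{r+1}$. There is $\kappa>0$ such that, whenever $N/M=c$, $d\ge1$ and $1\le n\le n'\le\kappa N$,*
$$\delta_{\Xi_b}(M,n';N,n)\ge\kappa\min(1,V).$$
*Along any sequence of such $(d,N,n,n')$, this deficiency tends to $0$ if and only if $V\to0$. It tends to $1$ if $V\to\infty$.*

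For example, let $N=3M/2$, let $d$ be proportional to $N$, and let $n/N^{2/3}\to\infty$. Even a sample with $\lfloor\kappa N\rfloor$ failures from the smaller population then has deficiency tending to $1$ relative to a sample with $n$ failures from the larger one. All the lower bounds concern a fixed ratio and small sampling fractions. Large sampling fractions are not treated.

## 4. Proofs

Since $1\le n\le\kappa N$, choosing $\kappa$ small also forces $N$ to be large.

**Proof of Proposition 1(a).** Arrange the observed sample in a uniformly random order ending with a failure. All such sequences of categories have the same probability, so this reproduces the law of the ordered sample.

For $N=\infty$, use the classical coupling (see [1, 12]). When $k$ objects have been used, output a uniformly chosen one of them with probability $k/M$, and otherwise output the next object of the sample. The outputs are draws with replacement. Their $n$-th failure occurs no later than the step at which the last sampled object is used.

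For finite $N$, the following kernel is defined for every $c\ge1$. Let the $(k+1)$-th draw occur after an independent exponential waiting time of rate $N-ck$. This is equivalent to drawing each of the $M$ objects at an independent exponential time of rate $c$. The counts $K_i(t)$, $1\le i\le d+1$, are then independent birth processes with rates $x_i-cK_i$.

Define output processes $L_i(t)$, starting at $0$, with unit jumps of two kinds:

- a *fresh* jump whenever $K_i$ jumps;
- a *copy*, at rate $(cK_i-L_i)^+$.

Return $(L_1,\dots,L_d)$ at the time when $L_{d+1}$ reaches $n$. Since $L_{d+1}\ge K_{d+1}$, only the available data are needed, and $\boldsymbol p$ is not used. (Without the positive part, this rule is formally the two-parameter Chinese restaurant process [14] with parameters $c$ and $-N$.)

The pairs $(K_i,L_i)$ are independent Markov chains, and $L_i$ jumps at total rate
$$x_i-L_i+O_i\le x_i,\qquad O_i=(L_i-cK_i)^+ . \tag{2}$$
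The difference $L_i-cK_i$ can increase only when it is negative, and then only by $1$. Thus $0\le O_i<1$, and $O_i\equiv0$ if $c$ is an integer. Independent birth processes with rates $x_i-L_i$ describe sampling from the population of size $N$, which proves (a). ∎

Remark 2 also follows, because $O_i>0$ forces $L_i>c$.

The lower bounds rest on a positivity property of the polynomials $g_k(y)=(y\,|\,c)_k$. Standard facts about divided differences $g[z_0,\dots,z_j]$ can be found in [3].

**Lemma 1.** *If $c>0$, every divided difference of $g_k$ at distinct points of $c\mathbb N_0$ is nonnegative. If $c=0$, the same holds at arbitrary points of $[0,\infty)$.*

**Proof.** For $c=0$, all derivatives of $y^k$ are nonnegative on $[0,\infty)$. For $c>0$, one has $g_k\ge0$ on $c\mathbb N_0$ and $g_k(y+c)-g_k(y)=kc\,g_{k-1}(y)$. This settles the case of consecutive points. The general case follows by induction on the span of the points, inserting a missing point $z_i$ and using the identity
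$$(z_j-z_0)\,g[S\setminus z_i]=(z_i-z_0)\,g[S\setminus z_j]+(z_j-z_i)\,g[S\setminus z_0]$$
for $S=\{z_0<\dots<z_j\}$. ∎

Let $s=x_1+\dots+x_d$. By (1), up to nonnegative factors that do not depend on $\boldsymbol p$,
$$\mathsf P_{M,n',\boldsymbol p}(\boldsymbol k)\propto(N-s\,|\,c)_{n'}\prod_{i=1}^d g_{k_i}(x_i),\qquad 
\mathsf P_{N,n,\boldsymbol p}(\boldsymbol k)\propto(N-s)_n\prod_{i=1}^d(x_i)_{k_i}. \tag{3}$$
Because the number of failures is fixed, the factors involving $s$ do not depend on $\boldsymbol k$. Define
$$\rho(s)=\frac{(N-s)_n}{(N-s\,|\,c)_{n'}},\qquad F_s(y)=(y)_m\,\frac{\rho(s+y)}{\rho(s)} .$$
The obstruction comes from the sign of
$$(c-1)_r=(c-1)(c-2)\cdots(c-r)<0 . \tag{4}$$

**Proof of Proposition 1(b).** Set $x_2=\dots=x_d=u\lceil bN/u\rceil$, let $s_0$ be their sum, and let $A=N-s_0$. Since $b<1/(d+1)$, one can fix $\alpha$ with
$$\frac b{1-(d-1)b}<\alpha<\frac12 .$$
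For large $N$, the interval $[bN,\alpha A]$ contains multiples $y_1<\dots<y_J$ of $u$, with $J$ odd, $J\ge N/C$ and $y_1>c$. Each choice $x_1=y_j$ defines a point of $\Theta_b$.

Suppose that the deficiency is zero. The sample spaces are finite, so an exact kernel exists. Evaluate the two laws at the outcome $(m,0,\dots,0)$ and use (3). It follows that $F=F_{s_0}$ agrees at $y_1,\dots,y_J$ with a nonnegative linear combination $G$ of the $g_k$. Let $Q$ be their common interpolation polynomial of degree less than $J$. As $J$ is odd, Newton's formula and Lemma 1 give
$$Q(c)=G(c)+G[c,y_1,\dots,y_J]\prod_{j=1}^J(y_j-c)\ge0 . \tag{5}$$

For small $\kappa$, every linear factor of $\rho(s_0+z)$ has modulus at least $N/C$ on the disc $|z|\le(\alpha+\frac12)A$. The logarithmic derivative of $\rho(s_0+z)$ is therefore bounded there by $Cn'/N$. Consequently $|F|\le CN^me^{C\kappa N}$ on the disc, and $F(c)\le-1/C$ by (4). Hermite's formula on the boundary circle gives
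$$|F(c)-Q(c)|=\bigg|\frac1{2\pi\mathrm i}\oint\frac{F(z)}{z-c}\prod_{j=1}^J\frac{c-y_j}{z-y_j}\,\mathrm dz\bigg|\le CN^me^{C\kappa N}(2\alpha)^J .$$
The constants do not depend on $\kappa$. Since $2\alpha<1$ and $J\ge N/C$, it follows that $Q(c)<0$ for small $\kappa$. This contradicts (5). ∎

The next lemma measures the error of the kernel in one category. Its processes are denoted by $K,L,O$, and $x\in u\mathbb N$ is its size in the population to be imitated. The birth process with rate $x-L$ is called *ideal*.

**Lemma 2.** *Fix a non-integer rational $c>1$. Let $\mu_{x,t}$ and $\nu_{x,t}$ be the laws of the paths on $[0,t]$ of $L$ and of the ideal process. There is $\gamma\in(0,1/2)$ such that, for $t\le\gamma/(2e)$,*
$$\|\mu_{x,t}-\nu_{x,t}\|\le Cx\,t^{r+1},\qquad \mathcal H^2(\mu_{x,t},\nu_{x,t})\le Cx^{1-r}t^{r+1}. \tag{6}$$
*Moreover, for $n\le\gamma x$, the laws of the $n$-th jump times of the two processes are within $Cx^{-r}$ in total variation.*

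**Proof.** Note that $x\ge u\ge2c>r$. Let $O_l$ be the value of $O$ after $l$ jumps, and let $\pi_l=\mathsf P(O_l>0)$. The first jump is fresh. If $O_l>0$ and $k$ of the first $l$ jumps are fresh, then $l>ck\ge c$. So $\pi_l=0$ for $l<r$, and on $\{O_l>0\}$ the number $l-k$ of copies is at least
$$w_l=\max\{r-1,\ \lceil(1-1/c)\,l\rceil\}.$$
For $l\le x/2$, each of the first $l$ jumps is a copy with conditional probability at most $2cl/x$. A union bound gives
$$\pi_l\le2^l(2cl/x)^{w_l}\le(C_0l/x)^{w_l},\qquad C_0=2c\cdot2^{c/(c-1)} .$$
Take $\gamma=1/(2C_0)$. For $l\le\gamma x$, the last bound is at most $(C_0l/x)^{r-1}2^{r-1-w_l}$. With $\ell=\max(r,\lfloor\gamma x\rfloor)$, one obtains
$$\sum_{l\le\ell}\pi_l\le Cx^{1-r},\qquad x-\ell\ge x/C . \tag{7}$$
If $\gamma x<r$, both inequalities hold simply because $x$ is bounded and exceeds $r$.

Consider a path on $[0,t]$ with $j\le\ell$ jumps and sojourn times $t_0,\dots,t_j$. Conditioning on the jump chain of $(K,L)$ and using (2), one finds that the likelihood ratio at this path is
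$$D=\mathsf E\bigg[\prod_{l<j}\Big(1+\frac{O_l}{x-l}\Big)\exp\Big(-\sum_{l\le j}O_lt_l\Big)\bigg].$$
The sum $\sum_{l<j}O_l/(x-l)$ is bounded by a constant. Hence
$$-t\sum_{l\le j}\pi_l\le D-1\le\frac Cx\sum_{l<j}\pi_l ,$$
and (7) gives
$$|D-1|\le Cx^{-r}W,\qquad W=\mathbf 1_{\{j>r\}}+xt\,\mathbf 1_{\{j\ge r\}} .$$

Both processes jump at rate at most $x$, so under either law $\mathsf P(j\ge l)\le\min\{1,(xt)^l/l!\}$. Treating $xt\le1$ and $xt>1$ separately shows that $W$ and $W^2$ have expectation at most $C(xt)^{r+1}$. Also, under either law,
$$\mathsf P(j>\ell)\le(et/\gamma)^{\ell+1}\le Ct^{r+1}2^{-\ell}\le Cx^{1-r}t^{r+1}.$$
Since $(\sqrt D-1)^2\le(D-1)^2$, both bounds in (6) follow.

Finally, given the jump chain, the sojourn times are independent exponential variables with rates $x-l+O_l$. Each is within $O_l/(x-l)$ of its ideal counterpart in total variation. Summing over $l<n$ and using (7) proves the last claim. ∎

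**Proof of the upper bound in Proposition 2.** Suppose first that $c>1$, and use the kernel above. Let $\Delta(t)$ be the total variation distance between the joint law of the first $d$ output paths on $[0,t]$ and its ideal counterpart. For $t\le\gamma/(2e)$, the first bound in (6) gives $\Delta(t)\le CNt^{r+1}$.

Alternatively, apply the first bound to the categories with $x_i\le h$ and the second to the others. Since $\mathcal H^2$ is subadditive over products and $\mathcal H$ dominates total variation,
$$\Delta(t)\le C\,d\,h\,t^{r+1}+C\,(d\,h^{1-r}t^{r+1})^{1/2}.$$
Choosing $h=d^{-1/(r+1)}/t$ yields
$$\Delta(t)\le C\min\{d^{r/(r+1)}t^r,\ Nt^{r+1}\}.$$
After enlarging $C$, this holds for every $t>0$.

The failure process is independent of the first $d$ processes. Its ideal $n$-th jump time $\tau$ is a sum of $n$ exponential variables with rates at least $bN/2$. By Minkowski's inequality, $\mathsf E\tau^k\le C(n/N)^k$ for $k\in\{r,r+1\}$. The last claim of Lemma 2 now gives
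$$\delta_{\Xi_b}(M,n;N,n)\le\min\{1,\ CN^{-r}+\mathsf E\Delta(\tau)\}\le CR .$$

For $c<1$, use the identity kernel. As $M>N$, by the triangle inequality it suffices to prove, for every finite $N$ with $Nq>n$, that
$$\|\mathsf P_{N,n,\boldsymbol p}-\mathsf P_{\infty,n,\boldsymbol p}\|\le3\min\Big\{\frac{\sqrt d\,n}{Nq},\ \frac{n^2}{Nq^2}\Big\}. \tag{8}$$
Put $x=Nq$. Ordering the objects by independent uniform labels shows that
$$\mathsf P_{N,n,\boldsymbol p}=\mathsf E\bigotimes_{i=1}^d\mathrm{Binomial}(x_i,B),\qquad B\sim\mathrm{Beta}(n,x-n+1). \tag{9}$$
Similarly, the NM law is $\mathsf E\bigotimes_i\mathrm{Poisson}(x_iB')$, where $B'$ is gamma distributed with shape $n$ and rate $x$.

The ratio of the densities of $B$ and $B'$ is largest at $n/x$, where it equals
$$\frac{x!\,e^x\,x^{-x}}{(x-n)!\,e^{x-n}(x-n)^{-(x-n)}}\le\sqrt{\frac x{x-n}},$$
because $k!\,e^kk^{-k-1/2}$ is decreasing. The two mixing laws are therefore within $n/x$ in total variation.

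The laws $\mathrm{Binomial}(x_i,t)$ and $\mathrm{Poisson}(x_it)$ are within $x_it^2$ in total variation. The relative entropy of the first with respect to the second is at most $t^2/(1-t)$ [11, Theorem 1]. By subadditivity and Pinsker's inequality, the two product laws are within $\min(Nt^2,2\sqrt d\,t)$. Since $\mathsf EB\le n/x$ and $\mathsf EB^2\le2n^2/x^2$, (8) follows. ∎

Both remaining lower bounds are consequences of the next lemma. Put
$$f=\frac nN,\qquad\theta_0=\frac{n'-n}N+f^2,\qquad\theta=\theta_0+\frac4N,\qquad\beta=\min\Big(1-b,\frac14\Big).$$

**Lemma 3.** *Fix a rational $c\in[0,\infty)\setminus\mathbb N$, $b\in(0,1)$ and an even integer $J\ge m+2$. There is $\eta>0$ with the following property. Suppose that $n\le n'\le\eta N$, that $h$ is a positive multiple of $um$, that $d'\in\{1,\dots,d\}$, and that*
$$Jhd'\le\beta N,\qquad hf\le1,\qquad h\theta\le\eta,\qquad\theta_0\,h^{J-1}\theta^{J-m-1}\le\eta . \tag{10}$$
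*Then*
$$\delta_{\Xi_b}(M,n';N,n)\ge C^{-1}h^{-r}\min\{1,\ d'(hf)^m\}. \tag{11}$$
*If, in addition, $h$ is fixed and $d'f^m\to\infty$, the deficiency tends to $1$.*

**Proof.** *Step 1: a separating functional.* Let $Ig$ be the polynomial of degree less than $J$ that interpolates $g$ at $0,h,\dots,(J-1)h$. Define
$$\Lambda g=(Ig)[0,c]=\sum_{l=0}^{J-1}\lambda_l\,g(lh),$$
which means $(Ig)'(0)$ when $c=0$. The Lagrange basis polynomials have derivatives bounded by $C/h$ on $[0,h]$, and $c<h$. Hence $|\lambda_l|\le C/h$. Since $J-1$ is odd, Newton's formula gives
$$\Lambda g=g[0,c]+g[c,0,h,\dots,(J-1)h]\prod_{l=1}^{J-1}(lh-c). \tag{12}$$
By Lemma 1,
$$\Lambda g_k\ge0\qquad\text{for all }k\in\mathbb N_0 . \tag{13}$$

Let $0\le s\le N/4$ and $|z|\le1/\theta\le N/4$, and write $w=N-s-z$. For small $\eta$,
$$\Big|\frac{\rho'}{\rho}(s+z)\Big|=\bigg|\sum_{l<n}\Big(\frac1{w-lc}-\frac1{w-l}\Big)+\sum_{n\le l<n'}\frac1{w-lc}\bigg|\le C\theta_0 .$$
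As $\theta_0|z|\le1$, it follows that
$$|\rho(s+z)/\rho(s)-1|\le C\theta_0|z| . \tag{14}$$
Thus $|F_s[0,c]-(c-1)_r|\le C\theta_0$, and $|F_s(z)-(z)_m|\le C\theta_0\theta^{-m-1}$ on the circle $|z|=1/\theta$.

All nodes in (12) lie in $[0,1/(2\theta)]$, and $(z)_m$ has degree less than $J$. Cauchy's formula therefore bounds the divided difference of order $J$ of $F_s$ by $C\theta_0\theta^{J-m-1}$. By (4), (10) and (12), for small $\eta$,
$$\Lambda F_s\le(c-1)_r+C\eta\le\tfrac12(c-1)_r<0 . \tag{15}$$

*Step 2: a prior.* Set $x_i=0$ for $d'<i\le d$. Draw $\boldsymbol X=(X_1,\dots,X_{d'})$ from $\{0,h,\dots,(J-1)h\}^{d'}$ with weights proportional to $1/(N-s\,|\,c)_{n'}$, where $s$ is the sum of the coordinates. By (10), the corresponding proportions belong to $\Xi_b$ and satisfy $q\ge3/4$.

Let $\boldsymbol K$ and $\boldsymbol L$ be the samples from the populations of sizes $M$ and $N$. Let $\widetilde{\boldsymbol L}$ be obtained from $\boldsymbol K$ by an arbitrary kernel $T$. The laws of $(\boldsymbol X,\boldsymbol L)$ and $(\boldsymbol X,\widetilde{\boldsymbol L})$ differ in total variation by at most
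$$\delta_T=\max_{\boldsymbol p\in\Xi_b}\|T\mathsf P_{M,n',\boldsymbol p}-\mathsf P_{N,n,\boldsymbol p}\| .$$

Define $\psi(lh)=\lambda_l/\max_j|\lambda_j|\in[-1,1]$. By (3), given $(\boldsymbol K,\widetilde{\boldsymbol L})$, the $X_i$ are independent with weights proportional to $g_{K_i}$. So (13) gives
$$\mathsf E\{\psi(X_i)\mid\boldsymbol K,\widetilde{\boldsymbol L}\}\ge0 . \tag{16}$$
Given $\boldsymbol L$ with $L_i=m$, and given the other coordinates of $\boldsymbol X$, the weights of $X_i$ are proportional to $F_s$ with $s=\sum_{j\ne i}X_j$. By (14), $F_s\le Ch^m$ at the nodes. Together with (15) and $|\lambda_l|\le C/h$, this gives
$$\mathsf E\{\psi(X_i)\mid\boldsymbol L,(X_j)_{j\ne i}\}\le-\zeta\quad\text{on }\{L_i=m\},\qquad\zeta=h^{-r}/C . \tag{17}$$

Let $\phi_k(\boldsymbol x,\boldsymbol l)$ be the average of $\psi(x_i)$ over the first $k$ indices $i\le d'$ with $l_i=m$. Set $\phi_k=0$ if there are fewer than $k$ such indices. Let $Z=\#\{i\le d':L_i=m\}$. Comparing the two expectations of $\phi_1$ by (16) and (17) yields
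$$2\delta_T\ge\zeta\,\mathsf P(Z\ge1). \tag{18}$$
Next compare the two probabilities of $\{\phi_k\le-\zeta/2\}$. Apply the Azuma–Hoeffding inequality conditionally on the samples, again using (16) and (17). This yields
$$\delta_T\ge\mathsf P(Z\ge k)-2e^{-k\zeta^2/8}. \tag{19}$$

*Step 3: the size of $Z$.* The prior weights increase with $s$. Each $X_i$ is therefore nonzero with probability at least $1/2$, conditionally on the others. So the number $Y$ of nonzero coordinates stochastically dominates $\mathrm{Binomial}(d',1/2)$.

Represent $\boldsymbol L$ by (9). Given $\boldsymbol X$ and $B$, the events $\{L_i=m\}$ are independent. If $X_i\ne0$ and $f/2\le B\le8f\le1/2$, then $\{L_i=m\}$ has probability at least
$$(hB/m)^m(1-B)^{Jh}\ge(hf)^m/C,$$
where $h\ge m$ and $hf\le1$ were used. Markov's inequality gives
$$\mathsf P(B<f/2\mid\boldsymbol X)=\mathsf P\{\mathrm{Binomial}(Nq,f/2)\ge n\}\le\tfrac12,\qquad\mathsf P(B>8f\mid\boldsymbol X)\le\tfrac16 .$$
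Since $\mathsf P(Y\ge d'/2)\ge1/2$, one obtains $\mathsf P(Z\ge1)\ge C^{-1}\min\{1,d'(hf)^m\}$. With (18), this proves (11).

If $d'f^m\to\infty$, then $d'\to\infty$ and $n\ge d'f^m\to\infty$. Moreover, $\mathrm{Var}(B\mid\boldsymbol X)\le\{\mathsf E(B\mid\boldsymbol X)\}^2/n$. With probability tending to one, therefore, $Y\ge d'/4$ and $f/2\le B\le8f$. Hence $Z\to\infty$ in probability. For fixed $h$, pass to the limit in (19) and then let $k\to\infty$. ∎

**Proof of the lower bound in Proposition 2.** Here $n'=n$, so $\theta_0=f^2$. Choose an even $J$ with $\varepsilon(J-m-1)\ge r$, and define
$$d_*=\min\{d,\ n^{m/r},\ f^{-m}\},\qquad h_*=d_*^{-1/m}/f .$$
Then
$$d_*\ge1,\qquad1\le h_*\le1/f,\qquad d_*h_*\le N,\qquad h_*^{-r}=d_*h_*f^m=R .$$
For a small constant $a\in(0,1)$, take $h=um\lceil a\sigma h_*\rceil$ and $d'=\lceil ad_*\rceil$. One has
$$hd'\le um(3aN+1),\qquad hf\le um(a+\kappa),\qquad h\theta\le5hf .$$
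The first three conditions in (10) thus hold when $a$ and $\kappa$ are small. The quantity in the fourth condition equals
$$(hf)^2\,h^{r-1}(h\theta)^{J-m-1}. \tag{20}$$

If $c<1$, then $r=1$ and (20) is at most $h\theta\le\eta$. If $c>1$, then
$$h/N\le um(\sigma/n+1/N)\le2umN^{-\varepsilon}\le2umf^\varepsilon,$$
so $h\theta\le f+4h/N\le Cf^\varepsilon$. As $h\le1/f$, the quantity (20) is at most $Cf\le C\kappa$, which is at most $\eta$ for small $\kappa$.

Lemma 3 therefore applies in both cases. Since $a\sigma h_*\le h\le2umh_*$, it gives
$$\delta_{\Xi_b}(M,n;N,n)\ge C^{-1}\min\{h^{-r},\ d'hf^m\}\ge C^{-1}a^2\sigma R .$$
Decreasing $\kappa$ completes the proof. ∎

Corollary 1 follows from Proposition 1(a) and from Proposition 2 with $c=0$.

**Proof of Proposition 3.** Apply Lemma 3 with
$$J=2m,\qquad h=um,\qquad d'=\min\{d,\lfloor\beta N/(Jh)\rfloor\}.$$
Since $\theta\le6\kappa$, the conditions (10) hold for small $\kappa$, and $d'\ge\min(d,N)/C$. This gives the lower bound, and the convergence to $1$ when $V\to\infty$.

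Conversely, a sample with $n'$ failures yields a sample with $n$ failures by random ordering and truncation. Hence $\delta_{\Xi_b}(M,n';N,n)\le CR$ by Proposition 2. As $R\le\max(V,V^{r/(r+1)})$, the deficiency tends to $0$ when $V\to0$. ∎
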